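# An Elementary Proof of Anytime False-Alarm Control for a Bounded-Score Location–Scale Detector under Dynamic Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Naji proved that an online location–scale detector with bounded scores raises a false alarm with probability at most α over an infinite horizon. The theorem assumes independent observations, a known symmetric inlier law, finite tuning grids and a known bound on the contamination fraction. Its proof relies on Hoeffding's inequality. This note proves it from first principles, for the same statistic and threshold. The scores are never centered at their contaminated means. Because the contamination allowance is nonnegative, one termwise comparison of power series then replaces Hoeffding's lemma. The argument also permits contamination that depends on the observed past, and it lowers the bound to 6α/(π²m) when monitoring starts after m ≥ 1 observations. The companion theorems on estimated baselines and detection delay are recovered under their original accuracy and signal conditions.

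**Keywords:** online change-point detection; Huber contamination; bounded scores; false-alarm control; elementary proof.

## 1. Introduction

A detector that runs indefinitely must distinguish a change in the inlier law from both sampling noise and contamination. Naji [1] addresses this problem with location and scale scores in [−1, 1]. A sum of h scores triggers an alarm at time t if its absolute value exceeds ha + b(t)√h. The first term pays for contamination and the second for noise. The main theorem, Theorem 1 of [1], states that with a known baseline and independent observations the probability of any false alarm is at most α.

### 1.1 Research gap

The proof in [1] is short on the page because its concentration step is a citation. It centers each window sum at its contaminated mean, applies Hoeffding's inequality [2], restores the mean and takes a union bound.

Centering is what makes the cited step nontrivial. For a mean-zero variable in [−1, 1], convexity and cosh λ ≤ exp(λ²/2) suffice [3]. A centered contaminated score, however, can have absolute value 1 + a. The easy argument then gives only exp{−b²/[2(1 + a)²]}, whereas the threshold is designed for exp(−b²/2). The usual remedy is Hoeffding's lemma for asymmetric intervals. Its standard proofs differentiate a log-moment-generating function twice, bound the second derivative and apply Taylor's theorem.

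The observation of this note is that the easy argument gives the exact constant if the scores are left uncentered.

**Table 1.** Ingredients of the two complete proofs of the main theorem.

| Step | Proof in [1], with Hoeffding's inequality unpacked | Present proof |
|---|---|---|
| Contaminated mean | Bounded, subtracted, then restored | Bounded above |
| Exponential moment | Log-transform, two derivatives, variance bound, Taylor's theorem | Convexity and one series comparison |
| Tail and multiplicity | Markov's inequality and a union bound | The same |
| Sum over time | Euler's evaluation of Σt⁻² | Telescoping |

### 1.2 Contributions

1. The main theorem receives a complete proof that cites no concentration inequality and involves no differentiation (Lemma 1 and Theorem 1).
2. The same lines give a smaller bound and allow history-dependent contamination, a case left outside the guarantees of [1].
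3. The estimated-baseline theorem follows by conditioning (Theorem 2). The delay theorem needs one further elementary inequality (Lemma 2 and Theorem 3).

## 2. Materials and Method

### 2.1 Review of related literature

**Robust change-point detection.** Li and Yu [4] studied offline detection under time-varying Huber contamination, and Tang et al. [5] developed online theory for mean changes. Wang and Ramdas [6] used supermartingales to construct Huber-robust confidence sequences. Saha and Ramdas [7] constructed tests that remain valid when the contamination depends on the past. The conditional model below follows their formulation.

**Bounds for sums of bounded variables.** The exponential-moment method is usually attributed to Bernstein; Mulzer [8] surveys it and several alternatives. Bounding the exponential by a chord appears in Hoeffding [2], and the case a = 0 of Lemma 1 is the familiar proof of Azuma's inequality [3]. The short derivative proof of Hoeffding's lemma, used as the benchmark in Table 1, can be found in [9, Lemma 1.8].

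### 2.2 Model and problem formulation

Let G be symmetric about zero, and put $F_j(x)=G((x-\mu_j)/\sigma_j)$ with $\sigma_j>0$ for j = 0, 1. The first m ≥ 0 observations form a reference sample. For t > m, assume that the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ is

$$
(1-\varepsilon_t)F(t)+\varepsilon_tH_t,\qquad 0\le\varepsilon_t\le\bar\varepsilon<\tfrac12 . \tag{1}
$$

The envelope $\bar\varepsilon$ is known. The fraction $\varepsilon_t$ and the arbitrary law $H_t$ may depend measurably on the past. The independent model of [1] is the special case in which they do not.

Under the null hypothesis, with probability $P_0$, the inlier law is always $F(t)=F_0$. Under a change at a fixed time τ ≥ m, with probability $P_\tau$, it is $F_0$ up to time τ and $F_1$ afterwards.

## 3. Results and Discussion

### 3.1 The location–scale monitor

Fix α ∈ (0, 1), finite nonempty sets C and D of positive clipping constants, and a finite nonempty set W of window lengths. Write $r=(x-\hat\mu_0)/\hat\sigma_0$, where the baseline is either the true one or is computed from the reference sample, with $\hat\sigma_0>0$. The scores of [1] are

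$$
U_c(x)=\max\{-1,\min\{1,r/c\}\},\qquad
V_d(x)=\frac{\min\{r^2,d^2\}-v_d}{\max\{v_d,\ d^2-v_d\}},
$$

for c ∈ C and d ∈ D, where $v_d=\int\min\{z^2,d^2\}\,dG(z)$.

Call each of the functions $\pm U_c,\ \pm V_d$ a *signed score*. Every signed score f takes values in [−1, 1]. At the true baseline $\int f\,dF_0=0$, by symmetry for $U_c$ and by the definition of $v_d$ for $V_d$.

Given an allowance a ≥ 0, set

$$
T(t)=\max_{h,f}\ \frac1{\sqrt h}\Bigl(\sum_{i=t-h+1}^{t}f(X_i)-ha\Bigr)_+,
\qquad
\hat t=\inf\{t>m:T(t)>b(t)\}.
$$

The maximum is over signed scores f and windows h ∈ W with h ≤ t − m, and it is zero if no window fits. This is the statistic of [1], with the absolute value written as a choice of sign. There are at most 2K pairs (h, f), where K = |W|(|C| + |D|). The threshold is

$$
b(t)=\sqrt{2\log\frac{\pi^2Kt^2}{3\alpha}},
\qquad\text{so that}\qquad
2Ke^{-b(t)^2/2}=\frac{6\alpha}{\pi^2t^2}. \tag{2}
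$$

### 3.2 Theoretical properties

#### An uncentered window bound

**Lemma 1.** Let a ≥ 0 and b > 0. Suppose that $Z_1,\dots,Z_h$ take values in [−1, 1] and that $E[Z_i\mid Z_1,\dots,Z_{i-1}]\le a$ for each i. Then their sum S satisfies

$$
P\{S\ge ha+b\sqrt h\}\le e^{-b^2/2}.
$$

*Proof.* Put $\lambda=b/\sqrt h$. By convexity, $e^{\lambda z}\le\cosh\lambda+z\sinh\lambda$ on [−1, 1]. The conditional mean of $e^{\lambda Z_i}$ is therefore at most

$$
\cosh\lambda+a\sinh\lambda
=\sum_{k\ge0}\frac{\lambda^{2k}}{(2k)!}\Bigl(1+\frac{a\lambda}{2k+1}\Bigr)
\le\sum_{k\ge0}\frac{\lambda^{2k}}{2^kk!}\,e^{a\lambda}
=e^{\lambda^2/2+a\lambda}, \tag{3}
$$

because $(2k)!\ge2^kk!$ and $1+a\lambda/(2k+1)\le1+a\lambda\le e^{a\lambda}$. Conditioning successively gives $Ee^{\lambda S}\le e^{b^2/2+ha\lambda}$. On the event in question $e^{\lambda S}\ge e^{b^2+ha\lambda}$, so Markov's inequality finishes the proof. ∎

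#### Anytime false-alarm control: known baseline

**Theorem 1.** Assume (1), use the true baseline, and take $a=\bar\varepsilon$. With n = max{m, 1},

$$
P_0\{T(t)>b(t)\text{ for some }t>m\}\le\frac{6\alpha}{\pi^2n}<\alpha .
$$

*Proof.* Given the past, each signed score has mean at most $(1-\varepsilon_t)\cdot0+\varepsilon_t\cdot1\le a$. By Lemma 1, each pair (h, f) crosses the threshold at time t with probability at most $e^{-b(t)^2/2}$. Only times t > n matter, since even for m = 0 we have T(1) ≤ 1 < b(1). By (2), the probability of any crossing is at most

$$
\sum_{t>n}\frac{6\alpha}{\pi^2t^2}
\le\frac{6\alpha}{\pi^2}\sum_{t>n}\Bigl(\frac1{t-1}-\frac1t\Bigr)
=\frac{6\alpha}{\pi^2n}.\qquad∎
$$

This completes the proof of the main theorem. The next two subsections recover the other two theorems of [1].

#### Estimated baseline parameters

**Theorem 2.** Assume (1), and compute the baseline from $X_1,\dots,X_m$. Let $\delta_m\ge0$ be a constant. Suppose that, with probability at least $1-\gamma_m$, all the resulting signed scores satisfy $\int f\,dF_0\le\delta_m$. For $a=\bar\varepsilon+\delta_m$ and n = max{m, 1},

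$$
P_0\{\hat t<\infty\}\le\frac{6\alpha}{\pi^2n}+\gamma_m\le\alpha+\gamma_m .
$$

*Proof.* Condition on a reference sample for which the score bounds hold. The signed scores are now fixed functions, and their conditional means under (1) are at most $(1-\varepsilon_t)\delta_m+\varepsilon_t\le a$. The rest of the proof of Theorem 1 applies unchanged. All other reference samples together have probability at most $\gamma_m$. ∎

#### High-probability detection delay

A missed detection is a lower deviation of scores with positive mean. After changing signs, this calls for a negative allowance in Lemma 1.

**Lemma 2.** Lemma 1 holds for every real a.

*Proof.* The sign of a was used only in (3), so it suffices to prove the outer inequality of (3) for λ > 0 and real a. Put

$$
s=\frac{\sinh\lambda}{\lambda}=\sum_{k\ge0}\frac{\lambda^{2k}}{(2k+1)!}.
$$

Since $(2k+1)!=\prod_{j=1}^k2j(2j+1)\ge6^kk!$, we have $s\le e^{\lambda^2/6}$. Also

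$$
\cosh\lambda-s=\sum_{k\ge1}\frac{\lambda^{2k}}{(2k+1)(2k-1)!}\le\frac{\lambda^2}{3}\,s .
$$

Hence

$$
\cosh\lambda+a\sinh\lambda\le s\Bigl(1+\frac{\lambda^2}3+a\lambda\Bigr)
\le s\,e^{\lambda^2/3+a\lambda}\le e^{\lambda^2/2+a\lambda}.\qquad∎
$$

**Theorem 3.** Assume (1) with a change at τ ≥ m, and condition on $X_1,\dots,X_\tau$, which fixes the scores. Suppose that a signed score f has $q=\int f\,dF_1$ with

$$
\eta=(1-\bar\varepsilon)q-\bar\varepsilon-a>0 .
$$

If β ∈ (0, 1) and h ∈ W satisfy

$$
h\ge\frac{\bigl[b(\tau+h)+\sqrt{2\log(1/\beta)}\bigr]^2}{\eta^2},
$$

then $P_\tau\{\hat t\le\tau+h\mid X_1,\dots,X_\tau\}\ge1-\beta$.

*Proof.* By (1), the variables $Z_i=-f(X_{\tau+i})$, for 1 ≤ i ≤ h, have conditional means at most $-(1-\bar\varepsilon)q+\bar\varepsilon=-(a+\eta)$. Put

$$
x=\eta\sqrt h-b(\tau+h)\ge\sqrt{2\log(1/\beta)}.
$$

If $\hat t>\tau+h$, the pair (h, f) does not cross at time τ + h, so

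$$
\sum_{i=1}^hZ_i\ge-ha-b(\tau+h)\sqrt h=-h(a+\eta)+x\sqrt h .
$$

By Lemma 2, this has conditional probability at most $e^{-x^2/2}\le\beta$. ∎

The choices $a=\bar\varepsilon$ and $a=\bar\varepsilon+\delta_m$ give the two effective signals of [1]. The event $\{\hat t>\tau\}$ is determined by $X_1,\dots,X_\tau$, so averaging over it gives the version in [1] that is conditional on no earlier alarm.

## 4. Discussion

The concentration step has to be counted when comparing proofs, because Theorem 1 of [1] itself implies the sharp-exponent tail bound for fair coins.

To see this, let G be uniform on {−1, 1}, and take $(\mu_0,\sigma_0)=(0,1)$, $\bar\varepsilon=0$, m = 1, C = {1/2}, D = {2} and W = {h}. Then K = 2, and a window sum of location scores is a sum $B_h$ of h independent fair signs. Apply the theorem at t = h + 1 and solve (2) for α. For every b > 0 this gives

$$
P\{B_h>b\sqrt h\}\le\tfrac{2\pi^2}{3}(h+1)^2e^{-b^2/2},
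$$

the bound being trivial when its right side is at least one. Splitting kℓ signs into k blocks now gives, for x > 0,

$$
P\{B_\ell>x\sqrt\ell\}^k\le P\{B_{k\ell}>kx\sqrt\ell\}\le\tfrac{2\pi^2}{3}(k\ell+1)^2e^{-kx^2/2}.
$$

Taking kth roots and letting k → ∞ yields $P\{B_\ell>x\sqrt\ell\}\le e^{-x^2/2}$.

Any complete proof of the main theorem is thus within a few lines of a proof of the fair-coin bound. The proof of Lemma 1 is the textbook proof of that bound, with a chord inequality and one extra factor in the series.

The gain is confined to the steps listed in Table 1. Markov's inequality and the union bound remain. If Hoeffding's inequality is granted without proof, the deduction in [1] is about as short as the deduction of Theorem 1 from Lemma 1.

## 5. Conclusion

Leaving the scores uncentered reduces the false-alarm theorem of [1] to convexity, one series comparison, Markov's inequality and a telescoping union bound. The proof needs only the conditional mixture model (1). It also shows that the theoretical threshold is conservative: with a known baseline and m = 150, the false-alarm probability is below α/246.

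## Novelty Statement

The detector, its threshold, the bound on the contaminated mean, the union-bound scheme and the original three theorems are due to Naji [1]. As statements, Lemmas 1 and 2 are cases of the Hoeffding–Azuma inequality [2], [3], whose martingale form would also give the extension to history-dependent contamination. The two hyperbolic estimates in Lemma 2 are classical, and bounding a two-point exponential moment uniformly over its mean appears in [10] and [11]. The contribution claimed here is the simpler complete proof of the main theorem through the uncentered comparison (3).
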